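# LTL Control Is Inapproximable for Generic Switched Systems with Box-Bounded Noise in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval Markov decision processes (IMDPs) are used to bound the probability with which a continuous stochastic system can be made to satisfy a temporal specification. We ask whether such bounds can be made tight, at least for typical systems. We consider fully observed $C^1$ systems in dimension $d\ge4$ with finitely many inputs and additive noise on a box. The noise has independent coordinates whose densities satisfy mild regularity conditions, and at every state of a compact set at least two inputs keep the system inside that set. For **every** system in an open and dense subset of this class, we construct a labeling by rational polytopes and input symbols for which it is $\Pi^0_2$-hard to tell whether the optimal probability of an LTL formula is $0$ or $1$. The system is fixed and only the formula varies. The subset contains every linear system in the class whose matrix has a certain block of rank two. Inapproximability persists for co-safety formulas, and there are formulas of value $1$ to which every sound finite IMDP abstraction assigns the lower bound $0$. The proof exploits transitions at the edge of the noise support, which also make interval abstractions unstable.

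## I. Introduction

Controllers for noisy physical systems are often certified on a finite model. The state space is cut into cells, the probabilities of moving between cells are enclosed in intervals, and the resulting IMDP is solved against an automaton for the specification. This yields a guaranteed lower bound. One would like refinement to recover the optimal probability, at least for all but exceptional systems.

**Stable and unstable abstractions.** Bahmani, Paul, Schewe, Soudjani and Trivedi [1] call an IMDP *stable* when no interval contains both zero and a positive number. They show that good-for-MDP automata suffice for stable IMDPs, whereas unstable ones behave like games. Bounded noise creates instability at the edge of its support, where a transition is possible from one part of a cell and impossible from another. The probabilities concerned vanish under refinement, so one might expect them to be harmless in the limit.

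**Does refinement reach the optimum?** Over a finite horizon, suitably chosen abstractions are asymptotically optimal [2]. For $\omega$-regular objectives, Dutreix et al. [3] and Majumdar et al. [4] compute sound bounds, and [4] leaves the characterization of the exact value open. Meng and Liu [5] prove an approximate form of completeness that allows an additional perturbation.

There is also a general reason for optimism. Undecidability proofs for dynamical systems store a tape in the digits of a real number [6], and such encodings are fragile. Reachability is decidable for systems that are robust to perturbation [7], [8], and noise can make invariant measures computable [9]. This suggests that noisy systems with an undecidable control problem should be rare. We show that, in the class described above, they are typical.

**Contributions.** For this class, we prove the following.

1. A rank condition on the Jacobian implies that, for a suitable polyhedral labeling, distinguishing LTL value $0$ from value $1$ is $\Pi^0_2$-hard. The same labeling and formulas work for all nearby systems (Theorem III.1).
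2. The conclusion holds on a $C^1$-open and dense subset of the class, and for its linear members outside a proper algebraic set of matrices (Theorem III.2).
3. On each of these systems, no algorithm converges to the optimal value for all formulas, whether or not it uses abstractions (Corollary III.3). Moreover, some formulas of value $1$ receive the bound $0$ from every sound finite IMDP abstraction (Theorem III.4).

The labeling depends on the system. Formulas may mention the applied input, although this is unnecessary when different inputs have disjoint successor sets.

The main idea is that a specification can make a fully informed controller act blindly. On the rare event that the noise stays near a face of its support, the system reads out a word that the controller selected in advance, and it tosses nearly fair coins that the controller cannot react to.

Several ingredients come from earlier work. Comparing rare events by restarting is due to Freivalds [10] and Condon and Lipton [11], and underlies undecidability under partial observation [12]. Repetition with summable risks is used for probabilistic Büchi automata [13]. Our coins are a variant of Santha–Vazirani sources [14], and the word is stored by standard shadowing for expanding maps. What we add is a realization of this mechanism inside a generic, fully observed system, together with an LTL-definable test that tolerates unknown coin biases. Three proofs are deferred to the appendix.

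## II. Preliminaries

We use the maximum norm. For $x\in\mathbb R^d$, we write $\bar x=(x_1,x_2)$. Fix a dimension $d\ge4$, a finite input set $U$, a nonempty compact set $K\subset\mathbb R^d$, and a box $W=\prod_i[0,\rho_i]$ with all $\rho_i>0$.

**Definition 1 (System).** A *system* is a map $f:\mathbb R^d\times U\to\mathbb R^d$ that is $C^1$ in its first argument. It evolves by
$$x_{t+1}=f(x_t,u_t)+w_t ,$$
where the $w_t\in W$ are i.i.d. Their coordinates are independent, with fixed densities $\psi_i$ that are continuous and positive on $(0,\rho_i)$ and zero elsewhere. We require $\psi_1$ and $\psi_2$ to be nondecreasing near $0$.

After a translation, this covers uniform, triangular and symmetrically truncated Gaussian noise of any amplitude. We write $\|f-g\|$ for the maximum of $|f-g|+|D_xf-D_xg|$ over $K\times U$.

Let $F=\{0\}^2\times\prod_{i\ge3}(0,\rho_i)$, a relatively open face of $W$ of codimension two. Let $D$ be the open set of states $x\in\operatorname{int}K$ at which the $2\times(d-2)$ matrix
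$$\frac{\partial(f_1,f_2)}{\partial(x_3,\dots,x_d)}(x,u)$$
has rank two for every $u\in U$.

**Definition 2 (Viable and coupled systems).** An input $u$ is *admissible* at $x$ if $f(x,u)+W\subset\operatorname{int}K$. The system is *viable* if every $x\in K$ has at least two admissible inputs. It is *coupled* if $f(x,u)+F$ meets $D$ whenever $u$ is admissible at $x\in K$.

**Labelings and values.** A *polyhedral labeling* is a finite set of atomic propositions of the forms "$x\in P$" and "$u=a$". Here $a\in U$, and $P$ is a polytope given by strict or non-strict rational inequalities. Policies are measurable, see the entire history, and may randomize. The *value* $V_f(x,\varphi)$ is the supremum, over policies, of the probability that the run from $x$ satisfies the LTL formula $\varphi$.

A formula is *co-safety* if each of its models has a prefix all of whose extensions are models. Every first-order sentence about infinite words, using the order of positions and their labels, can be effectively translated into LTL [15], [16].

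**Counter machines.** A *machine* $\mathcal C$ is a deterministic two-counter machine, started with both counters at zero, in which some transitions are marked. For each counter, a transition has a guard, $=0$ or $>0$, and an update in $\{-1,0,1\}$. The update $-1$ occurs only with the guard $>0$.

The machine is *successful* if its run takes a marked transition, and *recurrent* if it does so infinitely often. These properties are $\Sigma^0_1$-complete and $\Pi^0_2$-complete, respectively, since they encode nonemptiness and infiniteness of recursively enumerable sets [17], [18].

## III. Which Systems Are Hard?

**Theorem III.1.** *Let $f$ be a viable and coupled system. There are a polyhedral labeling, a number $\varepsilon>0$, and computable maps from machines $\mathcal C$ to LTL formulas $\varphi_{\mathcal C}$ and co-safety formulas $\varphi'_{\mathcal C}$ with the following properties. For every system $g$ with $\|g-f\|<\varepsilon$ and every $x\in K$:*

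1. *$V_g(x,\varphi_{\mathcal C})=1$ if $\mathcal C$ is recurrent, and $V_g(x,\varphi_{\mathcal C})=0$ otherwise;*
2. *$V_g(x,\varphi'_{\mathcal C})=1$ if $\mathcal C$ is successful, and $V_g(x,\varphi'_{\mathcal C})\le\frac12$ otherwise.*

*If the sets $f(x,u)+W$, $u\in U$, are pairwise disjoint for each $x\in K$, then propositions about the state suffice.*

Sections IV and V prove this theorem. The near-optimal policies never leave $K$, so it does not matter whether leaving $K$ counts as failure. These policies depend on $g$.

**Theorem III.2.** *The viable systems form an open set, in which the coupled systems are dense. Hence properties 1 and 2 hold, for a suitable labeling, on an open and dense subset of the viable systems. A viable linear system $f(x,u)=Ax+Bu$ is coupled whenever the upper right $2\times(d-2)$ block of $A$ has rank two.*

*Proof.* Admissibility is an open condition on $(f,x)$ and $K$ is compact, so viability is open.

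For density, approximate each $f(\cdot,u)$ in $C^1$ on $K$ by a polynomial map of degree less than some $n\ge2$. Add $\gamma x_3^n$ to its first component and $\gamma x_4^n$ to its second, with $\gamma\ne0$ small. The minor $\det\partial(f_1,f_2)/\partial(x_3,x_4)$ now has
$$\gamma^2n^2x_3^{n-1}x_4^{n-1}$$
as its only term of top degree. For every fixed $\bar x$, it is therefore a nonzero polynomial in $x_3,\dots,x_d$. So is the product of these minors over $u\in U$. This product cannot vanish on all of $f(x,u)+F$, so the new system is coupled.

The union of the neighborhoods from Theorem III.1, restricted to viable systems, is the required open and dense set. In the linear case, the rank condition gives $D=\operatorname{int}K$. ∎

**Example 1.** Let $(A,B)$ be stabilizable. Choose a gain $L$ and a norm in which $A+BL$ is a contraction. Let $K$ be a large ball in this norm, and let $U$ consist of the integer points of a sufficiently large box. The two integer points nearest to $Lx$ are then admissible at $x\in K$, so the system is viable. For a sampled point mass in the plane or in space, let $x_1,x_2$ be two position coordinates. Their dependence on the velocities has rank two. Thus Theorem III.1 applies to these double integrators.

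**Corollary III.3.** *Fix any system in the open set of Theorem III.2, its labeling, and an initial state in $K$.*

1. *No algorithm produces, for each LTL formula, a sequence of rationals converging to its value.*
2. *Every algorithm that enumerates valid lower bounds outputs no positive bound on some formula of value $1$. Every algorithm that enumerates valid upper bounds outputs no bound below $1$ on some formula of value $0$.*
3. *No algorithm approximates the values of co-safety formulas within $1/5$.*

*Proof.* An algorithm contradicting 1 would put recurrence in $\Delta^0_2$, by the limit lemma [18]. One contradicting 2 would make recurrence or its complement recursively enumerable. One contradicting 3 would decide success. ∎

For finite abstractions, the failure does not depend on how they are computed. An IMDP abstraction is *sound* if its cells respect the labels and its intervals contain the transition probabilities from every point of each cell.

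**Theorem III.4.** *In the setting of Theorem III.1, every finite-memory policy satisfies $\varphi_{\mathcal C}$ with probability $0$. Hence, for every recurrent $\mathcal C$, the true value is $1$ and the worst-case value of every sound finite IMDP abstraction is $0$.*

An earlier example in which a Büchi objective has positive probability but no almost-sure winning region appears in [19].

Theorem III.4 also rules out sound stable abstractions for these labelings. In a stable abstraction, every possible transition has concrete probability bounded away from zero. Almost every concrete run then settles in an end component of the product with a deterministic parity automaton. A positive concrete value would therefore force a positive abstract value.

## IV. Blind Trials at the Edge of the Noise

Fix a viable and coupled system $f$, and put $\kappa=1/(100d)\le1/400$.

### A. A Normal Form

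Near a suitable finite set of states, the system behaves like a shift register with one-sided noise. One pair of coordinates is, approximately, a lower bound on the next value of another pair.

**Lemma IV.1.** *There are a number $\varepsilon>0$, a finite set $Z$, and maps $\sigma:Z\to Z$ and $a,b:Z\to U$ with $a(z)\ne b(z)$, together with rational affine coordinates*
$$(p,m,r)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{d-4}$$
*on $\mathbb R^d$ for each $z\in Z$. The sets $N_z=\{|(p,m,r)|\le100\}$ are pairwise disjoint subsets of $K$. With $N=\bigcup_zN_z$, the following hold for every $g$ with $\|g-f\|<\varepsilon$.*

*(a) Under input $a(z)$, the transition density from $x=(p,m,r)\in N_z$ to $x'=(p',m',r')\in N_{\sigma(z)}$ is*
$$c_z\,\theta(x,x')\,\Psi\big(p'-m-h_z(x)\big).\tag{1}$$
*Here $c_z>0$ and $|\theta-1|\le\kappa$. The map $h_z$ is bounded by $\kappa$ and is $\kappa$-Lipschitz in the coordinates of $N_z$. The function $\Psi:\mathbb R^2\to[0,\infty)$ is nondecreasing in each argument and positive exactly on $(0,\infty)^2$.*

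*(b) Both $a(z)$ and $b(z)$ are admissible throughout $N_z$. From any state and under any input, the next state lies in $N$ with probability at most $\frac12$.*

*(c) Finitely many closed sets $O_i$ cover $K$. Each has a ball $Y_i\subset K\setminus N$, an element $z_i\in Z$, and inputs $u_i,u_i'$ admissible on $O_i$ and $Y_i$, respectively. The transition densities from $O_i$ to $Y_i$ under $u_i$, and from $Y_i$ to $N_{z_i}$ under $u_i'$, are bounded below by a positive constant.*

The proof is in Appendix A. From now on, we fix such a system $g$.

### B. Labels and Trials

Write $p=(s+\ell,s-\ell)$. Then $|p|=|s|+|\ell|$, and the nonnegative quadrant is $\{|\ell|\le s\}$. For $j\in\{-1,+1\}$, define, in the coordinates $(s,\ell)$,
$$R_j=\{|s|\le1,\ 0<j\ell<12\},\qquad T_j(s,\ell)=\big(8s,\ 4(\ell-6j)\big).$$
For $p\in R_j$, define $\tau$ and $e$ by $m-T_j(p)=(\tau+e,\tau-e)$. The atomic propositions are the input symbols and the following rational polytopes in $N_z$:
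$$
\begin{aligned}
G_z^j&=\{p\in R_j,\ 0\le\tau\le1,\ |(e,r)|\le\kappa\tau\},\\
H_z^j&=G_z^j\cap\{e>0\},\\
E_z&=N_z\cap\{s<-1\}.
\end{aligned}
$$
Put $G_z=G_z^{-1}\cup G_z^{+1}$ and $G=\bigcup_zG_z$. A state in $G_z^j$ shows the *letter* $j$. Its *coin* is heads if the state lies in $H_z^j$, and tails otherwise.

Call time $t+1$ *linked* if, for some $z$,
$$x_t\in G_z,\qquad u_t=a(z),\qquad x_{t+1}\in G_{\sigma(z)}\cup E_{\sigma(z)}.$$
Time $0$ is not linked. Our formulas impose one rule on the controller.

> **Rule.** At a linked time at which the state lies in $G_z$, the input is $a(z)$.

A *trial* starts at an unlinked time $t$ with $x_t\in G_z$ and $u_t=a(z)$. It extends over the maximal block $t+1,\dots,t+n$ of linked times that follows. It is *completed* if $x_{t+n}$ lies in some $E_{z'}$. The *record* of a completed trial lists the letters and coins at times $t+1,\dots,t+n-1$, and its *word* lists the letters alone.

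The controller thus chooses when to start a trial. If it obeys the rule, the law of the trial depends only on the starting state.

The labels impose expanding dynamics on trials, whatever the dynamics of $f$. For $p\in R_j$, let
$$S_{z,j}(p)=T_j(p)+h_z\big(p,T_j(p),0\big).$$
The map $S_{z,j}-T_j$ is bounded by $\kappa$ and is $8\kappa$-Lipschitz. For $x\in G_z^j$, the bounds on $e$, $r$ and $h_z$ give
$$m+h_z(x)=S_{z,j}(p)+v(x),\qquad v(x)\in\big[(1-3\kappa)\tau,\,(1+3\kappa)\tau\big]^2.\tag{2}$$
By (1) and (2), each step of a trial almost surely satisfies
$$p'=S_{z,j}(p)+\zeta\quad\text{for some }\zeta\in[0,\infty)^2.\tag{3}$$

### C. Words and Coins

By choosing where to start, the controller can select any word.

**Lemma IV.2.** *For every $z\in Z$ and every word $j_1\cdots j_k$, there is a nonempty open set $\Lambda\subset G_z$ with the following property. A trial started in $\Lambda$ is completed with positive probability, and if it is completed, its word almost surely begins with $j_1\cdots j_k$.*

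*Proof.* Extend the word to an infinite sequence $j_0,j_1,\dots$, and put $S_n=S_{\sigma^n(z),j_n}$.

*A reference orbit.* The points $p_n^\circ$ with $s=0$ and $\ell=6\sum_{i\ge0}j_{n+i}4^{-i}$ satisfy $p^\circ_{n+1}=T_{j_n}(p^\circ_n)$ and $j_n\ell\in[4,8]$. On the sequences within distance $\kappa$ of $(p_n^\circ)$, consider the operator
$$(p_n)_n\ \mapsto\ \Big(T_{j_n}^{-1}\big(p_{n+1}-(S_n-T_{j_n})(p_n)\big)\Big)_n .$$
Since $T_j^{-1}$ is $\frac14$-Lipschitz, this operator preserves that set of sequences and contracts it. Its fixed point satisfies
$$p^*_{n+1}=S_n(p_n^*),\qquad |s_n^*|\le\kappa,\qquad j_n\ell_n^*\in[4-\kappa,8+\kappa].$$

*Completed trials follow it.* For a trial started at time $0$, let $(\alpha_n,\beta_n)$ be the $(s,\ell)$-coordinates of $p_n-p_n^*$. Put
$$\Delta_n=|\alpha_n|+|\beta_n|,\qquad\Phi_n=\alpha_n-|\beta_n|/2.$$
Suppose that $p_n\in R_{j_n}$ and that time $n+1$ is linked. Let $\xi_n\ge0$ be the $s$-coordinate of $\zeta$ in (3). Since $8\kappa\le1/50$,
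$$|\alpha_{n+1}-8\alpha_n-\xi_n|\le\frac{\Delta_n}{50},\qquad|\beta_{n+1}|\le4|\beta_n|+\xi_n+\frac{\Delta_n}{50}.\tag{4}$$
Using $\Delta_n\le|\Phi_n|+\frac32|\beta_n|$, we obtain
$$\Phi_{n+1}\ \ge\ 8\Phi_n+2|\beta_n|+\frac{\xi_n}{2}-\frac{3\Delta_n}{100}\ \ge\ 8\Phi_n-|\Phi_n|+\frac{\xi_n}{2}.\tag{5}$$

Suppose $\Phi_{n+1}>0$. Then $s_{n+1}>-\kappa$, so the trial is not completed at time $n+1$, and $x_{n+1}\in G$. Hence $s_{n+1}\le1$ and
$$|\beta_{n+1}|<2\alpha_{n+1}\le2+2\kappa,$$
which forces $p_{n+1}\in R_{j_{n+1}}$. If the next time is linked, (5) gives $\Phi_{n+2}>0$. By induction, the trial is never completed.

In a completed trial, $p_n\in R_{j_n}$ therefore implies $\Phi_{n+1}\le0$. Then (5) gives $\xi_n\le18\Delta_n$, and (4) gives $\Delta_{n+1}\le45\Delta_n$. If $\Delta_0\le45^{-k}/2$, induction yields $\Delta_n\le\frac12$ and $p_n\in R_{j_n}$ for all $n\le k$. So the word begins as required.

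*Completion is possible.* Take $\alpha_0=-45^{-k}/4$ and $\beta_0=0$, and iterate $p_{n+1}=S_n(p_n)$. As long as $s_n\ge-1$, induction using (4) gives
$$|\beta_n|\le-\alpha_n\le1+\kappa,\qquad p_n\in R_{j_n},\qquad 7|\alpha_n|\le-\alpha_{n+1}\le9|\alpha_n|.$$
This orbit therefore reaches a point with $s<-1$ and $|p|<100$. Until then, it stays away from every side of $R_{j_n}$ except possibly $s=-1$.

By continuity, there is $\gamma>0$ with the following property. If $p_0$ is within $\gamma$ of this starting point and every step has $|\zeta|\le3\gamma$, then $p_n$ stays in $R_{j_n}$ until it reaches $\{s<-1,\ |p|<100\}$, which it does within a bounded time.

Let $\Lambda$ be the interior of the set of states in $G_z^{j_0}$ with such a $p_0$ and with $\tau\le\gamma$. We may assume $\gamma\le45^{-k}/4$. In (1), the coordinates $(m',r')$ are unconstrained. So each step has, with positive probability, $|\zeta|\le3\gamma$ and a successor that either completes the trial or continues it with $\tau\le\gamma$. ∎

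Conditioning on completion distorts the noise severely, but it leaves the coins nearly fair. Call a law on finitely many coins *balanced* if each coin, given all the others, is heads with probability in $[\frac13,\frac23]$. A balanced law has full support. By averaging, the same bounds hold given any subset of the other coins.

**Lemma IV.3.** *For any starting state, conditioned on completion with any given word of positive probability, the coins in the record have a balanced law.*

*Proof.* Fix a position $n$ of the record, with $x_n\in G_z^j$. Condition further on $p_n$ and on all other states of the trial. The remaining variables $(\tau,e,r)$ range over the cone $0\le\tau\le1$, $|(e,r)|\le\kappa\tau$.

Their density is proportional to the product of the densities (1) into and out of $x_n$. The $\Psi$-factor of the first does not depend on $(\tau,e,r)$. By (2), the density is thus proportional to
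$$\theta(x_{n-1},x_n)\,\theta(x_n,x_{n+1})\,\Psi\big(q-v(x_n)\big),\qquad q=p_{n+1}-S_{z,j}(p_n).$$
Put $\Gamma(t)=\Psi(q-(t,t))$ and
$$I(\lambda)=\int_0^1\Gamma(\lambda\tau)\,\tau^{d-3}\,d\tau=\lambda^{2-d}\int_0^\lambda\Gamma(t)\,t^{d-3}\,dt .$$
The two halves $e>0$ and $e\le0$ of the cone have cross-sections of equal volume, proportional to $\tau^{d-3}$. By monotonicity of $\Psi$, the mass of each half lies, up to a common constant, between
$$(1-\kappa)^2I(1+3\kappa)\quad\text{and}\quad(1+\kappa)^2I(1-3\kappa).$$
By the second expression for $I$, the ratio of these bounds is at most $\big(\frac{1+3\kappa}{1-3\kappa}\big)^d<2$. Averaging over the additional conditioning proves the claim. ∎

## V. From Trials to Counter Machines

Balanced coins suffice to check a computation, although their biases are unknown and may be correlated.

**Lemma V.1.** *From a machine $\mathcal C$, one can compute first-order definitions of two disjoint sets $\mathrm{Acc}$ and $\mathrm{Rej}$ of records with the following properties.*

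1. *If $\mathcal C$ takes at most $M$ marked transitions, then $\Pr(\mathrm{Rej})\ge3^{-M}\Pr(\mathrm{Acc})$ for every word and every balanced law on its coins.*
2. *If $\mathcal C$ is recurrent, then for every $\gamma>0$ there is a word such that, for every extension of it and every balanced law,*
$$\Pr(\mathrm{Acc})>0\quad\text{and}\quad\Pr(\mathrm{Rej})\le\gamma\Pr(\mathrm{Acc}\cup\mathrm{Rej}).$$

*One can also compute such sets $\mathrm{Acc}'$ and $\mathrm{Rej}'$ that satisfy the conclusion of 2 if $\mathcal C$ is successful, and that always satisfy $\Pr(\mathrm{Rej}')\ge\Pr(\mathrm{Acc}')$ if it is not.*

The proof is in Appendix B.

*Proof of Theorem III.1.* Call a completed trial *accepted* if its record is in $\mathrm{Acc}$, *rejected* if it is in $\mathrm{Rej}$, and *decisive* in either case.

- The formula $\varphi_{\mathcal C}$ says that the rule is always obeyed, no trial is rejected, and infinitely many trials are accepted.
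- The co-safety formula $\varphi'_{\mathcal C}$ uses $\mathrm{Acc}'$ and $\mathrm{Rej}'$. It says that some trial is accepted before any rejection or violation of the rule.

Being linked depends on two consecutive labels, and trials are maximal blocks of linked times. Both properties are therefore first-order, and so effectively expressible in LTL. Neither depends on $g$.

*Upper bounds.* Changing a policy to obey the rule from its first violation onward cannot lower the probability of either formula. So consider a policy that obeys the rule. Let $\mathrm{acc}(x)$ and $\mathrm{rej}(x)$ be the probabilities that a trial started at $x$ is accepted and rejected.

Suppose that $\mathcal C$ takes $M<\infty$ marked transitions, and put $c=3^{-M}$. Summing over words, Lemmas IV.3 and V.1 give $\mathrm{rej}(x)\ge c\cdot\mathrm{acc}(x)$ for every $x\in G$. Now sum over the index of the next decisive trial. From any history between trials, the probability that this trial exists and is accepted is at most $1/(1+c)$.

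The probability of $n$ acceptances before any rejection is therefore at most $(1+c)^{-n}$, so $V_g(x,\varphi_{\mathcal C})=0$. If $\mathcal C$ is not successful, the same argument with $c=1$ and $n=1$ gives $V_g(x,\varphi'_{\mathcal C})\le\frac12$.

*Lower bounds.* Let $\mathcal C$ be recurrent and let $\gamma>0$. The policy works in phases, each ending at its first decisive trial. For phase $n\ge1$, take the word from Lemma V.1 for $\gamma2^{-n}$, and the corresponding sets $\Lambda_z$ from Lemma IV.2. The policy acts as follows.

- In $G_z$ at a linked time, play $a(z)$.
- In $G_z$ at an unlinked time, play $a(z)$ if the state is in $\Lambda_z$, and $b(z)$ otherwise.
- Outside $G$, unless an attempt is in progress, begin an *attempt*. Choose the first $O_i$ containing the state and play $u_i$. If the next state is in $Y_i$, play $u_i'$. Otherwise abandon the attempt.

All these inputs are admissible, so the state stays in $K$. The rule is obeyed, and trials start only in the sets $\Lambda_z$, where $\mathrm{acc}>0$.

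By Lemma IV.1(b), a phase that never ends almost surely contains infinitely many attempts. A step out of $Y_i$ is never linked. By Lemma IV.1(c), each attempt therefore leads to a decisive trial with probability at least a positive constant times
$$\min_z\int_{\Lambda_z}\mathrm{acc}(x)\,dx>0.$$
So every phase ends almost surely. Phase $n$ ends in rejection with probability at most $\gamma2^{-n}$. The policy thus satisfies $\varphi_{\mathcal C}$ with probability at least $1-\gamma$. For a successful machine, a single phase gives the same bound for $\varphi'_{\mathcal C}$.

*State labels.* Suppose that different inputs have disjoint successor sets. In Appendix A, each $z$ is a state and $N_z$ is an arbitrarily small neighborhood of it. Choose a closed rational box $P_z$ that contains $f(z,a(z))+W$ in its interior and misses $f(z,u)+W$ for all $u\ne a(z)$.

If $N_z$ and $\varepsilon$ are small enough, then from $N_z$ the input is $a(z)$ exactly when the next state lies in $P_z$. The formulas mention the input only to ask whether $a(z)$ is played in $G_z$. They can use $P_z$ instead. ∎

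## VI. Conclusion

For generic viable systems with finitely many inputs and box-bounded noise in dimension at least four, optimal LTL probabilities over a suitable polyhedral labeling cannot be approximated. The transitions that make an abstraction unstable have small probability, but a controller with unlimited time can make them decide the outcome. Finer partitions and stronger automata do not remove this effect.

Completeness theorems for such systems must therefore restrict the labelings, the objectives or the controllers, or allow a margin as in [5]. Our proof makes no claim about a labeling fixed independently of the system, or about plain reach-avoid objectives. It also leaves open dimensions below four, continuous input sets, and noise whose support has no corners.

## References

[1] S. Bahmani, S. Paul, S. Schewe, S. Soudjani, A. Trivedi. Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966, 2026.

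[2] I. Gracia, M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[3] M. Dutreix, J. Huh, S. Coogan. Abstraction-based synthesis for stochastic systems with omega-regular objectives. arXiv:2001.09236.

[4] R. Majumdar, K. Mallik, A.-K. Schmuck, S. Soudjani. Symbolic control for stochastic systems via finite parity games. arXiv:2101.00834.

[5] Y. Meng, J. Liu. Robustly complete finite-state abstractions for control synthesis of stochastic systems. arXiv:2303.05566.

[6] C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64, 1990.

[7] E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.

[8] O. Bournez, D. S. Graça, E. Hainry. Robust computations with dynamical systems. *MFCS*, 2010.

[9] M. Braverman, A. Grigo, C. Rojas. Noise vs computational intractability in dynamics. *ITCS*, 2012.

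[10] R. Freivalds. Probabilistic two-way machines. *MFCS*, 1981.

[11] A. Condon, R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

[12] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.

[13] C. Baier, M. Größer, N. Bertrand. Probabilistic ω-automata. *J. ACM* 59, 2012.

[14] M. Santha, U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.* 33, 1986.

[15] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.

[16] D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. *POPL*, 1980.

[17] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[18] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[19] R. Majumdar, K. Mallik, S. Soudjani. Symbolic controller synthesis for Büchi specifications on stochastic systems. *HSCC*, 2020.

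## Appendix

### A. Proof of Lemma IV.1

*The set $Z$.* Fix $x_0\in K$. Since $f$ is viable and coupled, there are admissible inputs $u,u'$ and states
$$x'\in D\cap\big(f(x_0,u)+F\big),\qquad z\in D\cap\big(f(x',u')+F\big).$$
Write noise values as $(\omega,\eta)\in\mathbb R^2\times\mathbb R^{d-2}$, and consider the equation
$$f\big(f(x,u)+(\omega,\eta),\,u'\big)+(\omega',\eta')=z .$$
The chosen path solves it with $(x,\omega,\omega')=(x_0,0,0)$. There, the derivative with respect to $(\eta,\eta')$ has the block form
$$\begin{pmatrix}Q&0\\ *&\mathrm{Id}\end{pmatrix},$$
where $Q$ has rank two because $x'\in D$. This derivative is onto. By the implicit function theorem, there is a solution $(\eta,\eta')$ depending continuously on $(x,\omega,\omega')$ near $(x_0,0,0)$.

Hence every $x$ near $x_0$ can reach $z$ in two admissible steps, in each of two ways:

- Taking $\omega=\omega'=0$, both noise values lie in $F$ and the intermediate state lies in $D$.
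- Taking $\omega,\omega'$ small and positive, both noise values lie in $\operatorname{int}W$.

Cover $K$ by finitely many such neighborhoods, and let $Z_0$ be the set of their targets. For each point of $Z_0$, choose a path of the first kind into $Z_0$. Let $Z\subset D$ consist of $Z_0$ and the intermediate states of these paths. Every $z\in Z$ then has an admissible input $a(z)$ and a successor $\sigma(z)\in Z$ with
$$\sigma(z)-f(z,a(z))\in F.\tag{6}$$
Let $b(z)$ be another input admissible at $z$.

In a path of the second kind, the intermediate state can move freely in a small ball, so we may take it outside $Z$. Compactness now gives finitely many tuples $(O_i,u_i,Y_i,u_i',z_i)$, where the closed sets $O_i$ cover $K$ and the closed balls $Y_i$ miss $Z$. The inputs are admissible on these sets. All noise values leading from $O_i$ to $Y_i$, and from $Y_i$ to $z_i$, lie in one compact subset of $\operatorname{int}W$.

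*The coordinates.* Let $J_z$ be the Jacobian of $\bar f(\cdot,a(z))$ at $z$. Since $z\in D$, the four linear forms $(\bar x,J_zx)$ are independent. Complete them to a basis by a rational matrix $C_z$ with $d-4$ rows. Define
$$(p,m,r)=\delta^{-1}\big(\overline{x-\hat z},\ \hat J_z(x-\hat z),\ C_z(x-\hat z)\big).$$
The parameters are chosen in this order:

1. a rational matrix $\hat J_z$ close to $J_z$;
2. a small rational $\delta>0$;
3. a rational point $\hat z$ with $|\hat z-z|/\delta$ small;
4. $\varepsilon>0$ with $\varepsilon/\delta$ small.

The sets $N_z$ have diameter $O(\delta)$, uniformly for $\hat J_z$ near $J_z$. For small $\delta$, they are pairwise disjoint, lie in $\operatorname{int}K$, and miss every $Y_i$.

Admissibility in (b) and (c), and the density bounds in (c), follow by continuity. The probability bound in (b) holds because the volume of $N$ tends to zero with $\delta$ and the noise has a density.

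*The density.* Let $\hat y$ be the rational point chosen near $\sigma(z)$. Put
$$h_z(x)=\delta^{-1}\big(\overline{g(x,a(z))-\hat y}-\hat J_z(x-\hat z)\big).$$
By (6), $f(z,a(z))$ and $\sigma(z)$ have the same first two coordinates. So $|h_z(z)|$ is as small as we wish, by choices 3 and 4. In the coordinates of $N_z$, the derivative of $h_z$ is bounded by a constant times $|D_x\bar g(x,a(z))-\hat J_z|$. This is as small as we wish, by choices 1, 2 and 4. Thus $h_z$ satisfies the required bounds.

The noise value $w=x'-g(x,a(z))$ leading from $x\in N_z$ to $x'\in N_{\sigma(z)}$ has
$$\bar w=\delta\big(p'-m-h_z(x)\big),$$
and so $|\bar w|<300\delta$. Set
$$\Psi(\omega)=\prod_{i=1,2}\psi_i\big(\delta\min(\omega_i,300)\big).$$
For small $\delta$, this function is nondecreasing and positive exactly on $(0,\infty)^2$.

By (6), the other coordinates of $w$ are within $O(\delta)$ of a fixed interior point. By continuity, the product of their densities is within a factor $1\pm\kappa$ of a constant $c_z>0$. This proves (1). ∎

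### B. Proof of Lemma V.1

Balanced coins compare two lengths only up to a constant factor. We therefore store counter values as heights of towers of exponentials.

*Format.* Encode a finite alphabet by code words $(-1)(+1)^n(-1)$, with a different $n$ for each symbol. Decoding is local, and taking the exponents large gives each symbol any fixed number of coins.

A word is *well formed* if it begins with a nonempty sequence of stages followed by an end marker. Everything after the end marker is ignored.

- A *stage* consists of a transition of $\mathcal C$, two blocks of track $0$, and $2+d_i$ blocks of track $i$ for $i=1,2$. Here $d_i$ is the transition's update of counter $i$.
- The transitions form a path from the initial state in the control graph.
- A *block* $B$ consists of a track symbol and $k\ge200$ segments. Its $i$-th segment is a separator followed by $n_i\ge1$ copies of a tally symbol. We put $\mathrm{in}(B)=k$ and $\mathrm{out}(B)=n_k$.

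Within a stage, let $B_0,B_1,B_2$ be the first blocks of the three tracks. A well-formed word gives rise to the following inequalities, where each equality stands for two.

- **(C1)** In each block, $n_1=k$, and $n_{i+1}=18n_i$ for $i<k$.
- **(C2)** For consecutive blocks $B,B'$ of one track, $\mathrm{out}(B)=\mathrm{in}(B')$.
- **(C3)** In the first stage, $\mathrm{in}(B_0),\mathrm{in}(B_1),\mathrm{in}(B_2)$ are pairwise equal.
- **(C4)** In each stage, $\mathrm{in}(B_i)\le\mathrm{in}(B_0)$ if the guard of counter $i$ is $=0$, and $\mathrm{out}(B_0)\le\mathrm{in}(B_i)$ if it is $>0$.

*Tests.* A *test* is a pair $(I,J)$ of disjoint sets of coins. It *fails* if all coins in $J$ are heads. It *passes* if it does not fail and all coins in $I$ are heads. Otherwise it is *void*.

Each inequality $\mu\le\nu$ gets a test with $|I|=\mu$ and $|J|=3\nu$, using coins of the symbols that its two sides count. Each symbol plays boundedly many roles, with bounded multiplicities. We reserve separate coins for each role, so different tests use disjoint coins. One *final test* has $I=\emptyset$, and its set $J$ contains one coin from each marked transition in the word.

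Let $\mathrm{Acc}$ consist of the well-formed records in which all tests pass. Let $\mathrm{Rej}$ consist of those in which no test is void and some test fails. Both sets are first-order definable: the format is, and each test only asks whether all coins of one role are heads in a segment, a block, or the list of transitions.

Consider the test for $\mu\le\nu$, conditioned on all coins outside it. Balancedness and the chain rule give
$$3^{-3\nu}\le\Pr(\text{fail})\le(2/3)^{3\nu},\qquad 3^{-\mu-1}\le\Pr(\text{pass})\le(2/3)^{\mu}.$$
Since $(2/3)^3<1/3$, it follows that
$$\mu\ge9\nu\ \Longrightarrow\ \Pr(\text{fail})\ge\Pr(\text{pass}),\tag{7}$$
$$\mu\le\nu\ \Longrightarrow\ \Pr(\text{fail})\le3\,(8/9)^\nu\Pr(\text{pass}).\tag{8}$$

*Property 1.* We may assume that the word is well formed. If some inequality has $\mu\ge9\nu$, apply (7) conditioned on all other tests passing. This gives $\Pr(\mathrm{Rej})\ge\Pr(\mathrm{Acc})$.

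Otherwise, $\mu<9\nu$ for every inequality. We show that the word then lists a prefix of the run of $\mathcal C$.

In a block $B$ with $\mathrm{in}(B)=k$, (C1) gives $k/9<n_1<9k$ and $2n_i<n_{i+1}<162n_i$. Let $B'$ be the next block of the same track, if there is one. By (C2), both $\mathrm{out}(B)$ and $\mathrm{in}(B')$ lie between $k2^{k-1}/81$ and $81k\cdot162^{k-1}$. As $k\ge200$, they lie in $[2^k,2^{9k}]$.

If $B$ has $n$ predecessors on its track, give $\mathrm{in}(B)$ *level* $n$ and $\mathrm{out}(B)$ level $n+1$. Every quantity of level $n+1$ then lies in $[2^k,2^{9k}]$ for some quantity $k\ge200$ of level $n$.

We claim that $\mu\ge10\nu$ whenever $\mu$ has a higher level than $\nu$. Since $2^k\ge k$, it suffices to treat levels $n+1$ and $n$. We use induction on $n$.

- For $n=0$, we have $\mu\ge2^k$ with $k$ of level $0$, and $\nu<9k$ by (C3). The claim follows from $2^k\ge90k$.
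- For $n>0$, we have $\mu\ge2^k$ and $\nu\le2^{9k'}$, where $k$ and $k'$ have levels $n$ and $n-1$. By induction $k\ge10k'$, so $\mu\ge2^{k'}\nu\ge10\nu$.

Consider the stage after $t$ transitions, and let $c_i$ be the sum of their updates of counter $i$. Then $\mathrm{in}(B_0)$, $\mathrm{out}(B_0)$ and $\mathrm{in}(B_i)$ have levels $2t$, $2t+1$ and $2t+c_i$. By the claim and (C4), the guard $=0$ implies $c_i\le0$, and the guard $>0$ implies $c_i\ge1$. Decrements require the latter guard, so $c_i\ge0$ throughout. Hence all guards are correct.

The word therefore contains at most $M$ marked transitions. Given that all other tests pass, the final test fails with probability at least $3^{-M}$. This proves property 1.

*Property 2.* Take a prefix of the run with $M\ge1$ marked transitions, where $(2/3)^M\le\gamma/2$. Give the first block of each track $k$ segments, and define all other lengths by (C1) and (C2). Quantities of equal level are then equal, and they increase with the level. So all inequalities hold.

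By (8) and a union bound,
$$\Pr(\mathrm{Rej})\le\Big((2/3)^M+\sum3\,(8/9)^\nu\Big)\Pr(\mathrm{Acc}\cup\mathrm{Rej}),$$
where the sum ranges over all inequalities. A block with $k'\ge k$ segments contributes $2k'$ inequalities of type (C1), each with $\nu\ge k'$. The other inequalities have $\nu\ge k$. Their number, like the number of blocks, does not depend on $k$. So the sum is below $\gamma/2$ for large $k$. Finally, $\Pr(\mathrm{Acc})>0$ because balanced laws have full support.

*The primed sets.* Drop the final test, and require well-formed words to contain a marked transition. If $\mathcal C$ is successful, the proof of property 2 applies. If it is not, then no well-formed word lists a prefix of its run. Some inequality then has $\mu\ge9\nu$, and (7) gives $\Pr(\mathrm{Rej}')\ge\Pr(\mathrm{Acc}')$. ∎

### C. Proof of Theorem III.4

Combine a finite-memory policy with a deterministic parity automaton for $\varphi_{\mathcal C}$. The closed loop is a Markov chain on $\mathbb R^d\times Q$, with $Q$ finite. Let $\chi(x,q)$ be its probability of acceptance from $(x,q)$. Suppose that $\chi$ is positive at the initial state.

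Let $K'$ be a bounded set containing all successors of states in $N$, and put
$$X_\gamma=\{x\in K':\ 1-\gamma<\chi(x,q)<1\text{ for some }q\in Q\}.$$
These sets decrease to the empty set as $\gamma\to0$. Since the noise has a density, we can choose $\gamma>0$ so that every step from $N$ enters $X_\gamma$ with probability at most $\frac14$.

Accepting runs visit $N$ infinitely often. By Lévy's zero–one law, $\chi$ tends to $1$ along almost all of them. So, with positive probability, the chain visits $N$ with $\chi>1-\gamma/4$. By Markov's inequality, the next state then has $\chi>1-\gamma$ with probability at least $\frac34$. It therefore has $\chi=1$ with probability at least $\frac12$.

After such a history, the rule is obeyed almost surely, and almost surely some later trial is accepted. Hence, with positive probability, a later trial starts at a state $x$ with $\mathrm{acc}(x)>0$. Turning all coins of the final test to heads changes an accepted record into a rejected one. By Lemma IV.3, it follows that $\mathrm{rej}(x)>0$, which contradicts $\chi=1$.

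Finally, the worst-case value of a finite IMDP is attained by a positional policy on its product with the parity automaton [1]. For a sound abstraction, this is a finite-memory policy of the system, and it achieves at least that value. The value must therefore be $0$. ∎
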